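\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Y}{\mathcal{Y}}
\allowdisplaybreaks

\title{Sharp Thresholds for Detecting Inertia\\ in Second-order Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when sampled positions can reveal that a stochastic differential equation (SDE) is of second order. The data are positions of a Langevin particle in a non-quadratic potential on $\R^d$, with velocity relaxation time $\eps$, recorded over $N$ steps of length $h\ge\eps$ with small Gaussian errors of unknown variance $r$. The null hypothesis is a first-order diffusion with unknown coefficients, also observed with noise. We prove, in total variation for the whole sample, that inertia acts as measurement noise of variance $-\eps$. This causes a phase transition at $r=\eps$. Below this noise level, the detection boundary is $\eps\asymp h/\sqrt N$. Above it, the boundary is $\min\{2h/\log N,\ h^{1/2}N^{-1/4}\}$, where the constant $2$ is exact and the second term is due to the nonlinearity of the force. One test attains all these boundaries without knowing the potential or the noise level. No condition of the form $Nh^p\to0$ is imposed, and $h$ may be fixed. The results cover the Kramers oscillator. Under the usual design $Nh^2\to0$, its friction $\eta$ stops being estimable from noisy positions at $\eta h=\frac12\log N$.
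\end{abstract}

\section{Introduction}

A noisy trajectory can be modeled by a first-order SDE or, if inertia is thought to matter, by a second-order one. In suitable units, the two standard models are
\begin{equation}\label{eq:second}
\mathrm{d}X_t=V_t\dd t,\qquad \eps\dd V_t=(b(X_t)-V_t)\dd t+\sqrt2\dd W_t,
\end{equation}
and
\begin{equation}\label{eq:first}
\mathrm{d}Z_t=b(Z_t)\dd t+\sqrt2\dd W_t.
\end{equation}
Here $b=-\nabla U$ is a force on $\R^d$, $W$ is a Wiener process, and $\eps=1/\eta$ is the inverse of the friction. The velocity is hidden, and the data are
\begin{equation}\label{eq:data}
Y_k=X_{kh}+\sqrt r\,\xi_k,\qquad k=0,\dots,N,
\end{equation}
where the $\xi_k$ are i.i.d.\ standard Gaussian vectors, independent of $X$, and $r\ge0$.

\citet{PSD} construct Strang splitting estimators for second-order SDEs and prove asymptotic normality for fixed friction, exact positions and $Nh^2\to0$. In that limit $\eta h\to0$, and the order of the equation is evident from the data. Their fit to a Greenland ice core, however, gives $\eta h=1.25$, so the velocity relaxes faster than the data are sampled. In this regime, one question comes before the choice of an estimator. For which $(\eps,r,h,N)$ do the data contain any evidence of a second-order equation? This paper answers that question.

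\subsection*{Literature review}

Estimators based on positions only were studied by \citet{Gloter}, \citet{ST} and \citet{PSD}, and efficiency bounds by \citet{GG} and \citet{FO}. \citet{BRB} allow measurement errors. All these works concern steps that are short compared with the relaxation time. \citet{Kato} observe numerically that Langevin models become harder to identify as sampling becomes coarser.

The convergence of \eqref{eq:second} to \eqref{eq:first} as $\eps\to0$ is the Smoluchowski--Kramers approximation \citep{Nelson}. \citet{Wilemski} and \citet{Titulaer} computed corrections to the limiting generator. Recent work gives uniform-in-time approximations \citep{XZ}, a central limit theorem \citep{LXYZ}, and total variation bounds for one-time marginals under fractional noise \citep{YZ}. \citet{PPS} and \citet{HDC} show that particular estimators built for the limit equation can remain consistent on multiscale data. These results do not decide whether some statistic of a growing sample separates the two models.

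For a free particle, the relevant covariances are classical. The mean squared displacement has a negative intercept \citep{Furth}, while measurement errors add a positive one; see \citet{Pedersen}. White errors do not affect the lag-two covariance of the increments, which is used as a diagnostic of inertia in the software \citet{SFI}. General tests of the Markov property are given by \citet{AFJ} and \citet{CH}. To our knowledge, no detection boundary for inertia has been published, and the published literature has no nonlinear version of the cancellation between inertia and noise.

\subsection*{Approach}

Let $\zeta$ be an independent Ornstein--Uhlenbeck (OU) process with covariance $\eps e^{-|t|/\eps}I$. If $b=0$, F\"urth's formula says that $X+\zeta$ has exactly Brownian increments. Sampled at a step $h\gg\eps$, the process $\zeta$ is exponentially close to white noise. Our lower bound extends this to nonlinear forces through an exact integration by parts formula for the hidden velocity. In that formula, the leading memory term of $X$ cancels the one of $\zeta$.

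For the upper bound, we compute the covariance of the past and the future given the present. To second order, inertia behaves like noise with the position-dependent covariance $-\eps I-3\eps^2\nabla^2U(x)$. Noise of constant variance cannot cancel this unless $U$ is quadratic, and our test finds what is left.

\subsection*{Main results}

\begin{enumerate}
\item We bound the total variation distance between the whole sample \eqref{eq:data} and a noisy sample from an explicit first-order diffusion, uniformly in $N$, $h$, $\eps$ and $r$.
\item We find the detection boundary for inertia against a nonparametric class of noisy first-order diffusions, and a single test that attains it.
\item Under the design $Nh^2\to0$, we find the exact threshold beyond which an unknown noise level makes the friction impossible to estimate.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:setup} introduces the models and the test. Section~\ref{sec:main} states the main results, and Section~\ref{sec:tech} collects the technical ones. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and conclusions. The proofs are in Appendix~\ref{sec:app}.

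\subsection*{Notation}

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $x_+=\max(x,0)$ and $A:B=\operatorname{Tr}(A^\top B)$. Matrices carry the Frobenius norm. A function is \emph{tame} if it is smooth and it and all its derivatives grow at most polynomially. For a family of functions, the bounds are required to be uniform. The norm of $L^q(\mathbb P)$ is $\|\cdot\|_q$. We put $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Constants $c,C>0$ may change from line to line and never depend on $N,h,\eps,r$. Throughout,
\[
0<\eps\le h\le1,\qquad t_k=kh,\qquad \vartheta=e^{-h/\eps},\qquad \eps'=\eps(1-\vartheta)^2,\qquad J=\nabla b=-\nabla^2U.
\]

\section{Problem setup}\label{sec:setup}

Let $(X_t,V_t)_{t\in\R}$ be the stationary solution of \eqref{eq:second}, and let $p_t=\sqrt\eps\,V_t$. Then $(X_t,p_t)$ has law $\nu=\pi\otimes\mathcal N(0,I)$, where $\pi\propto e^{-U}$. The reversed process $(X_{-t},-p_{-t})$ has the same law as $(X_t,p_t)$. We denote the law of the sample \eqref{eq:data} by $P_{\eps,r}$.

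\subsection{Example: The Kramers oscillator}

The Kramers oscillator is $\ddot{\mathsf X}=-\eta\dot{\mathsf X}-\mathcal U'(\mathsf X)+\sigma\dot W$, with $\mathcal U(x)=-\mathsf ax^2/2+\mathsf bx^4/4$ and $\mathsf a,\mathsf b>0$. Put $\mathsf D=\sigma^2/(2\eta^2)$. Then $X=\mathsf X/\sqrt{\mathsf D}$ solves \eqref{eq:second} with $\eps=1/\eta$ and $U(x)=2\eta\,\mathcal U(\sqrt{\mathsf D}x)/\sigma^2$. Our asymptotics keep $U$ fixed, and hence keep the first-order model \eqref{eq:first} fixed. In the original units, the noise level $r=\eps$ is the variance $\sigma^2/(2\eta^3)$.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $U$ is smooth, and for some $n_0\ge1$ we have $|\nabla^jU(x)|\le C_j\langle x\rangle^{n_0}$ for all $j\ge0$.
\item[(A2)] $\nabla^2U\ge-CI$, $\ |\nabla^2U|\le C(1+|\nabla U|)$, and $x\cdot\nabla U(x)\ge c|x|^2-C$.
\item[(A3)] $\nabla^2U$ is not constant.
\end{itemize}
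The Kramers oscillator satisfies all three. Assumption (A3) is used only for the power of the test.

We use Theorem~1 of \citet{RS}. It assumes that $\pi$ satisfies a Poincar\'e inequality, that $|\nabla^2U|\le C(1+|\nabla U|)$, and that $\Delta U\le C+\frac{c_2}2|\nabla U|^2$ for some $c_2<1$. It states that the Langevin semigroup with unit mass and friction $\Gamma_0$ converges in $L^2(\nu)$ at a rate of at least $c\min(\Gamma_0,1/\Gamma_0)$, with a prefactor independent of $\Gamma_0$. The hypotheses follow from (A2), which gives $\frac14|\nabla U|^2-\Delta U\to\infty$. On the time scale $t/\sqrt\eps$, the process $(X,p)$ has friction $\eps^{-1/2}$. Hence
\begin{equation}\label{eq:mix}
|\operatorname{Cov}(f(X_0,p_0),f(X_t,p_t))|\le Ce^{-ct}\operatorname{Var}_\nu(f),\qquad t\ge0.
\end{equation}

\subsection{First-order models}

Fix $\gamma\in(0,1/4)$ and constants $M=(M_j)_{j\ge0}$, and put $\bar r=\min(h,N^{-\gamma})$. Consider all solutions of $\mathrm dZ_t=\tilde b(Z_t)\dd t+\Sigma(Z_t)\dd W_t$ with smooth coefficients such that, for all $j\ge0$ and $x,v\in\R^d$,
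\begin{equation}\label{eq:null}
|\nabla^j\tilde b(x)|\le M_j\langle x\rangle^{M_0},\quad |\nabla^j\Sigma(x)|\le M_j,\quad v\cdot\nabla\tilde b(x)v\le M_0|v|^2,\quad \sup_{t\ge0}\E|Z_t|^j\le M_j.
\end{equation}
The null hypothesis $\mathcal Q$ consists of the laws of $(Z_{t_k}+\sqrt\rho\,\xi_k)_{k=0}^N$ with $0\le\rho\le\bar r$. It requires neither stationarity nor ellipticity.

Two first-order models play a special role. The first is \eqref{eq:first}, with generator $L=\Delta+b\cdot\nabla$. For the second, fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball, let $\chi_\eps(x)=\chi(\eps^{1/(4n_0)}x)$, and define
\begin{equation}\label{eq:Leps}
L_\eps=e^{U_\eps}\nabla\cdot(e^{-U_\eps}\Theta_\eps\nabla),\qquad
\Theta_\eps=I+2\eps\chi_\eps\nabla^2U,\qquad
U_\eps=U-\tfrac\eps2\chi_\eps(|\nabla U|^2-\Delta U).
\end{equation}
Let $Q^0_\rho$ and $Q^\eps_\rho$ be the laws of the stationary diffusions with generators $L$ and $L_\eps$, sampled with noise variance $\rho$.

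On the support of $\chi_\eps$ we have $\langle x\rangle^{2n_0}\le C\eps^{-1/2}$. So $U_\eps-U$, the coefficients of $L_\eps-L$, and all their derivatives are $O(\sqrt\eps)$ uniformly in $x$. From now on $\eps\le\eps_0$, where $\eps_0$ is so small that $\Theta_\eps\ge I/2$. We take $M$ so large that both models satisfy \eqref{eq:null}. Where $\chi_\eps\ne1$ we have $1\le\eps|x|^{4n_0}$. Expanding \eqref{eq:Leps} therefore gives
\begin{equation}\label{eq:Lexp}
L_\eps=L-\eps\left\{2J:\nabla^2+(\tfrac32\Delta b+Jb)\cdot\nabla\right\}+\eps^2L_\eps'',
\end{equation}
where $L''_\eps$ is a second-order operator whose coefficients are tame uniformly in $\eps$.

\subsection{A test for inertia}\label{sec:test}

Let $N\ge3$ and $\delta_k=Y_k-Y_{k-1}$. The first statistic is the lag-two covariance
\[
\widehat C_N=\frac1{N-2}\sum_{k=1}^{N-2}\delta_k\cdot\delta_{k+2}.
\]

The second statistic checks whether removing some amount of noise makes the data Markov. Fix an integer $K\ge1+1/(2\gamma)$, so that $K>3$ and $\bar r^K\le h/\sqrt N$. For $s\in\R$, let $\Hh_s=\sum_{j<K}(s\Delta/2)^j/j!$ be the truncated heat operator, in any dimension. For $g,w\in C_c^\infty(\R^d)$ and functions $\beta,\beta'$ on $\R^d$, put
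\begin{align}
f(y_-,y,y_+)&=w(y)\{g(y_+)-g(y)-h\beta(y)\}\{g(y_-)-g(y)-h\beta'(y)\},\label{eq:f}\\
\Psi_N(\rho,g,w,\beta,\beta')&=\frac1{N-1}\sum_{k=1}^{N-1}(\Hh_{-\rho}f)(Y_{k-1},Y_k,Y_{k+1}).\notag
\end{align}
Multiplying two regression residuals is the idea of the generalised covariance measure of \citet{SP}.

Let $\mathcal B(R)$ be the ball of radius $R$ in $C_b^{6K+3d}(\R^d)$. Call $R$ \emph{admissible} for $(g,w)$ if, for all $h\le1$ and the semigroup $S$ of every model \eqref{eq:null}, the function $(S_hg-g)/h$ agrees on the support of $w$ with an element of $\mathcal B(R)$. By Dynkin's formula and Lemma~\ref{lem:semi} below, all large $R$ are admissible. Enumerate as $(g_\iota,w_\iota,R_\iota)_{\iota\ge1}$ all triples with $g,w$ in a countable dense subset of $C_c^\infty$ and $R$ an admissible integer. Define
\[
T_\iota(\rho)=\inf_{\beta\in\mathcal B(R_\iota)}\ \sup_{\beta'\in\mathcal B(R_\iota)}|\Psi_N(\rho,g_\iota,w_\iota,\beta,\beta')|.
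\]
For $\alpha\in(0,1)$, the test $\varphi_N^\alpha$ rejects $\mathcal Q$ if
\begin{equation}\label{eq:test}
|\widehat C_N|>\frac{2z_0}\alpha\Big(\frac h{\sqrt N}+h^2\Big)
\qquad\text{or}\qquad
\inf_{0\le\rho\le\bar r}\ \sup_{\iota\ge1}\frac{T_\iota(\rho)}{2^{\iota+1}z_\iota}>\frac h{\alpha\sqrt N}.
\end{equation}
The constants $z_\iota$ come from Proposition~\ref{prop:null}. The test depends on $M$ and $\gamma$, but not on $U$, $\eps$ or $r$.

\section{Main results}\label{sec:main}

The first result says that inertia removes the amount $\eps$ from the noise variance and that, up to the stated error, it leaves a first-order diffusion.

\begin{theorem}[Inertia as negative noise]\label{thm:approx}
Assume (A1)--(A2). Let $N\ge1$, $\eps\le\eps_0$, $\eps\le h\le1$, $r\ge0$ and $\rho=(r-\eps)_+$. Then
\begin{align}
\TV(P_{\eps,r},Q^\eps_\rho)&\le C\sqrt N\left\{\frac{(\eps-r)_++\eps^2}h+e^{-h/\eps}\right\},\label{eq:main1}\\
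\TV(P_{\eps,r},Q^0_\rho)&\le C\sqrt N\left\{\frac{(\eps-r)_+}h+\eps+e^{-h/\eps}\right\}.\label{eq:main2}
\end{align}
\end{theorem}

Now let $h,\eps,r$ depend on $N$, subject to
\begin{equation}\label{eq:regime}
Nh\to\infty,\qquad \eps\to0,\qquad \eps\le h\le1,\qquad 0\le r\le\bar r.
\end{equation}
We say that inertia is \emph{detected} if $P_{\eps,r}(\varphi_N^\alpha=1)\to1$ for every $\alpha$. We say that it is \emph{undetectable} if $\inf_{Q\in\mathcal Q}\TV(P_{\eps,r},Q)\to0$. In that case, no test has asymptotic power above its level.

\begin{theorem}[Detection boundary]\label{thm:detect}
The test $\varphi_N^\alpha$ has level at most $\alpha$ over $\mathcal Q$ for every $N\ge3$. Assume (A1)--(A3) and \eqref{eq:regime}, suppose that $\eps\log N/h\to\lambda\in[0,\infty]$, and put
\[
\mathcal I_N=\frac{\sqrt N}h\left\{(\eps-r)_++\eps^2\right\}.
\]
\begin{enumerate}
\item[(i)] If $\lambda>2$, inertia is detected.
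\item[(ii)] If $\lambda<2$ and $\mathcal I_N\to\infty$, inertia is detected.
\item[(iii)] If $\lambda<2$ and $\mathcal I_N\to0$, inertia is undetectable.
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the resulting boundaries. At a fixed step, for example, exact data reveal relaxation times down to the order $N^{-1/2}$. Noise of variance $r\ge\eps$ raises this to $N^{-1/4}$, even though $r\to0$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Noise level & Design & Boundary for $\eps$\\
\midrule
$r\le(1-c)\eps$ & any & of order $h/\sqrt N$\\
$r\ge\eps$ & $Nh^2/\log^4N\to0$ & $2h/\log N$, with exact constant\\
$r\ge\eps$ & $Nh^2/\log^4N\to\infty$ & of order $h^{1/2}N^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{Detection boundaries given by Theorem~\ref{thm:detect}.}\label{tab}
\end{table}

The transition also limits estimation inside the second-order model, even when $U$ is known.

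\begin{corollary}[Estimation of the friction]\label{cor}
Assume (A1)--(A2), \eqref{eq:regime} and $Nh^2\to0$. Let $\eta=1/\eps$ satisfy $\eta h/\log N\to c_*\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $c_*<1/2$, then $\widehat\eta=-h^{-1}\log(|\widehat C_N|/h)$ satisfies $\widehat\eta/\eta\to1$ in probability, whatever the noise level $r\le\bar r$.
\item[(ii)] If $c_*>1/2$, then $\sup_{0<\eps_1\le\eps}\TV(P_{\eps,\eps},P_{\eps_1,\eps_1})\to0$. So, when $r$ is unknown, $\eta$ cannot be distinguished from any larger friction.
\end{enumerate}
\end{corollary}

\begin{remark}
Assumption (A3) cannot be dropped. Let $U=k|x|^2/2$, and let $\omega_-<\omega_+$ be the roots of $\eps\omega^2-\omega+k=0$. Each coordinate of $X$ has covariance
\[
\frac{\omega_+e^{-\omega_-|t|}-\omega_-e^{-\omega_+|t|}}{k(\omega_+-\omega_-)}.
\]
Adding an independent OU process with rate $\omega_+$ and variance
\[
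r^*=\frac{\omega_-}{k(\omega_+-\omega_-)}=\eps+3k\eps^2+O(\eps^3)
\]
gives an exact OU process. By the argument leading to \eqref{eq:white}, inertia is undetectable for $r\ge r^*$ whenever $\lambda<2$ and $M$ is large enough. The boundary $h^{1/2}N^{-1/4}$ does not appear for this linear force.
\end{remark}

\section{Technical results}\label{sec:tech}

Assumptions (A1)--(A2) hold throughout this section.

\subsection{Semigroup and Hellinger bounds}

The first lemma is standard; see \citet{EL} and Chapter~1 of \citet{Cerrai}. Part (ii) of the second is a version of a known inequality; see Section~V.4 of \citet{JS}.

\begin{lemma}\label{lem:semi}
Let $S$ be the semigroup of a model \eqref{eq:null} and let $f$ be tame. Then $S_tf$ is tame, uniformly over $t\le1$ and over the models. If $\Sigma^{-1}$ is bounded, then for $0<t\le1$,
\[
|\nabla^jS_tf(x)|\le C_jt^{-j/2}\langle x\rangle^{C_j}\{S_t(f^2)(x)\}^{1/2}.
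\]
\end{lemma}

\begin{lemma}\label{lem:hell}
(i) Let $(\mu_t)_{0\le t\le h}$ be probability measures on a Euclidean space. Suppose that, for all $F\in C_c^\infty$, the map $t\mapsto\mu_t(F)$ is absolutely continuous with $|\frac{\mathrm d}{\mathrm dt}\mu_t(F)|\le a_t\,\mu_t(F^2)^{1/2}$. Then $H(\mu_0,\mu_h)\le2\int_0^ha_t\dd t$.

(ii) Let $P,Q$ be laws of $(Y_0,\dots,Y_N)$, and let $P_k,Q_k$ be the conditional laws of $Y_k$ given its past. Then
\[
\TV(P,Q)\le\TV(P_0,Q_0)+9\Big\{\sum_{k=1}^N\E_PH^2(P_k,Q_k)\Big\}^{1/2}.
\]
\end{lemma}

\subsection{Integration by parts}

In this subsection and the next, $0\le r\le\eps$. Let $\zeta$ be a centered OU process with covariance $re^{-|t|/\eps}I$, independent of $(X,V)$, and put $\Y=X+\zeta$.

Fix a time $t$. A \emph{path functional} $\Phi$ is a tame function of finitely many $(X_\tau,V_\tau,\zeta_\tau)$ with $\tau\le t$. For a deterministic path $\psi$, let $\partial_\psi\Phi$ be the derivative of $\Phi(X+\theta\psi,V+\theta\dot\psi,\zeta)$ at $\theta=0$. A \emph{bump} is a $C^2$ map $\psi:(-\infty,t]\to\R^d$, supported in an interval of length $h$, with $|\psi^{(j)}|\le Ch^{-j}$ for $j\le2$. Define
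\[
\kappa(\tau)=e^{\tau/\eps}\quad(\tau\le0),\qquad \kappa(\tau)=2-e^{-\tau/\eps}\quad(\tau\ge0).
\]
Let $D_s=(D_s^1,\dots,D_s^d)$, where $D_s^i=\partial_\psi$ for $\psi(\tau)=\kappa(\tau-s)e_i$ and $e_i$ is the $i$-th basis vector.

\begin{lemma}\label{lem:ibp}
Let $\Phi$ be a path functional.

(i) For bumps $\psi_1,\dots,\psi_j$ we have $\E[\partial_{\psi_1}\cdots\partial_{\psi_j}\Phi]=\E[\Phi\,\Xi]$, where $\Xi$ does not depend on $\Phi$ and $\|\Xi\|_q\le C_{j,q}h^{-j/2}$ for all $q<\infty$.

(ii) For $s\le t$,
\begin{equation}\label{eq:ibp}
\E[\Phi V_s]=\E[D_s\Phi+\Phi A_{s,t}].
\end{equation}
Here, with $\dot b_\tau=J(X_\tau)V_\tau$ and $B_\tau=\nabla^2b(X_\tau)(p_\tau,p_\tau)+(Jb)(X_\tau)$,
\begin{equation}\label{eq:A}
A_{s,t}=b(X_t)-\int_{-\infty}^te^{-|\tau-s|/\eps}\,\dot b_\tau\dd\tau+\frac\eps2\kappa(t-s)\dot b_t-\frac12\int_{-\infty}^t\kappa(\tau-s)B_\tau\dd\tau.
\end{equation}
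\end{lemma}

\subsection{One sampling step}

Let $S$ be the semigroup of $L_\eps$ or of $L$. Fix $n\ge0$ and $F\in C_c^\infty((\R^d)^{n+2})$. For $0\le t\le h$, put
\begin{align*}
u(t,y_{-n},\dots,y_0,y)&=S_{h-t}[F(y_{-n},\dots,y_0,\cdot)](y),\\
\mu_t(F)&=\E\,u(t,\Y_{t_{-n}},\dots,\Y_{t_0},\Y_t).
\end{align*}
The measure $\mu_t$ follows $\Y$ up to time $t$ and the first-order model afterwards. Inside expectations, $u$ and its derivatives are always evaluated at this random point. The operators $\nabla,\Delta,L,L_\eps$ act on $y$, and $\nabla_k$ acts on $y_k$.

We write $\mathsf R_j(a)$ for a quantity bounded by $Ca\,h^{-j/2}\mu_t(F^2)^{1/2}$, with $C$ independent of $F$, $n$ and $t$.

\begin{lemma}\label{lem:smooth}
Let $G$ be a tame function of a fixed number of variables $(X_\tau,p_\tau,\zeta_\tau)$ with $\tau\le t$. Let $\partial^\alpha$ be a derivative of order $j$ in $(y_{-n},\dots,y_0,y)$. Then $\E[G\,\partial^\alpha u]=\mathsf R_j(1)$, uniformly in the times $\tau$.
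\end{lemma}

\begin{proposition}\label{prop:step}
For $0<t<h$,
\[
\frac{\mathrm d}{\mathrm dt}\mu_t(F)=\E[(\partial_t+L_\eps)u]+\mathsf R_2\Big((\eps-r)(1+\eps^{-1}e^{-t/\eps})+\eps e^{-t/(2\eps)}\Big)+\mathsf R_3(\eps^2).
\]
\end{proposition}

\subsection{The test statistics}

The next lemma measures the failure of the Markov property for $X$.

\begin{lemma}\label{lem:cov}
Let $g$ range over a bounded subset of $C_c^\infty(\R^d)$. There are smooth functions $v$ and $\Gamma$ such that
\begin{align*}
\|\E[g(X_{\pm h})\mid X_0]-v(X_0)\|_1&\le C\eps^3,\\
\|\E[g(X_{-h})g(X_h)\mid X_0]-(v^2+\Gamma)(X_0)\|_1&\le C\eps^3.
\end{align*}
Locally uniformly with all derivatives, $v=e^{hL}g+O(\eps)$ and
\[
\Gamma=-\eps'|\nabla v|^2+\eps^2\left\{\tfrac12|\nabla^2v|^2-2\nabla^2U(\nabla v,\nabla v)\right\}+O(\eps^3+\eps^2\sqrt\vartheta).
\]
\end{lemma}

\begin{proposition}\label{prop:null}
There are constants $z_\iota>0$, $\iota\ge0$, such that for every $Q\in\mathcal Q$ with noise variance $\rho$,
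\[
\E_Q|\widehat C_N|\le z_0\Big(\frac h{\sqrt N}+h^2\Big),\qquad \E_QT_\iota(\rho)\le z_\iota\frac h{\sqrt N}\quad(\iota\ge1).
\]
\end{proposition}

\begin{proposition}\label{prop:alt}
Assume \eqref{eq:regime}. The following hold under $P_{\eps,r}$.

(i) $\widehat C_N=d\,\eps'\vartheta\,(1+o_P(1))+O_P(h/\sqrt N+h^2)$.

(ii) Suppose also that $h\to h_\infty$, $\vartheta\to0$ and $\eps\vartheta=O(h/\sqrt N+h^2)$. Fix $g,w\in C_c^\infty$, and put $v_\infty=e^{h_\infty L}g$ and
\[
I_1=\int w|\nabla v_\infty|^2\dd\pi,\qquad I_2=3\int w\,\nabla^2U(\nabla v_\infty,\nabla v_\infty)\dd\pi,\qquad x_\rho=r-\rho-\eps'.
\]
For every large $R$ there are deterministic $\beta'_\rho\in\mathcal B(R)$ such that, uniformly over $\rho\in[0,\bar r]$ and $\beta\in\mathcal B(R)$,
\[
\Psi_N(\rho,g,w,\beta,\beta'_\rho)=I_1x_\rho-I_2\eps^2+o_P(1)(|x_\rho|+\eps^2)+O_P(h/\sqrt N).
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

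Theorem~\ref{thm:approx} does not restrict the time horizon $Nh$. Whenever its right-hand side tends to zero, any test or confidence set for the first-order model keeps its asymptotic error probabilities on second-order data. Adding noise of variance $\eps$ to exact data can enlarge the range in which such a transfer is valid.

The ice core fit of \citet{PSD} has $\eta=62.5$, $\sigma^2=9125$, $h=0.02$ and $N=2500$. Thus $\eta h=1.25$, compared with $\frac12\log N\approx3.9$, and the critical noise standard deviation is $\{\sigma^2/(2\eta^3)\}^{1/2}\approx0.14$. These values lie on the detectable side of the boundary. Errors of that size would, however, cancel the leading lag-one signature of inertia. This comparison is only indicative, because our thresholds are asymptotic and those data are bin averages.

The results have some limits. The critical cases $\lambda=2$ and $\mathcal I_N\asymp1$ are not decided. We assume a stationary gradient system and isotropic Gaussian errors, and the test requires $r\le\bar r$. The second part of \eqref{eq:test} shows that the boundary is attainable, but its constants are not explicit and we have not studied it numerically.

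\section{Conclusion}\label{sec:conc}

When the velocity relaxes between observations, inertia appears in the data mainly as a negative noise variance. With precise measurements this is visible for $\eps\gg h/\sqrt N$. Once the measurement variance exceeds $\eps$, only two traces remain: an exponentially small velocity memory, and a term of order $\eps^2$ caused by the varying curvature of the potential. Together they determine when a second-order SDE can be told from a first-order one.

\appendix
\section{Appendix}\label{sec:app}

We prove the technical results first and then deduce the main results.

\subsection{Proofs of results from Section \ref{sec:tech}}

\begin{proof}[Proof of Lemma \ref{lem:semi}]
Let $Z^x$ be the solution started at $x$. Since $\nabla\tilde b$ is bounded above and $\nabla\Sigma$ is bounded, It\^o's formula and Gronwall's lemma bound all moments of $\nabla_xZ^x_t$ for $t\le1$. They also bound the moments of $Z_t^x$ by polynomials in $x$. Each higher derivative of the flow solves the same linear equation as the first, with a forcing term that is polynomially bounded in $Z^x$ and the lower derivatives. By induction its moments are at most $C\langle x\rangle^C$. This gives the first claim.

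The Bismut--Elworthy--Li formula reads
\[
\nabla S_tf(x)=\E[S_{t/2}f(Z^x_{t/2})\,\mathcal M],\qquad
\mathcal M=\frac2t\int_0^{t/2}\{\Sigma^{-1}(Z^x_\tau)\nabla_xZ^x_\tau\}^\top\dd W_\tau,
\]
and $\|\nabla_x^i\mathcal M\|_q\le Ct^{-1/2}\langle x\rangle^C$. The second claim holds for $j=0$ by Jensen's inequality. For $j\ge1$, differentiate the formula $j-1$ times, apply the induction hypothesis to the derivatives of $S_{t/2}f$, and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hell}]
(i) We may assume $0<a:=\int_0^ha_t\dd t<\infty$. Let $\bar\mu=a^{-1}\int_0^ha_t\mu_t\dd t$. The Cauchy--Schwarz inequality gives $|\mu_t(F)-\mu_s(F)|\le a\,\bar\mu(F^2)^{1/2}$ for all $s,t$. Averaging over $s$ gives $|\mu_t(F)-\bar\mu(F)|\le a\,\bar\mu(F^2)^{1/2}$. This extends to bounded measurable $F$ by density in $L^2(\mu_t+\bar\mu)$. Hence $H^2(\mu_t,\bar\mu)\le\chi^2(\mu_t\,\|\,\bar\mu)\le a^2$, and the triangle inequality finishes the proof.

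(ii) Replacing $Q_0$ by $P_0$ costs $\TV(P_0,Q_0)$, so assume that they are equal. Let $\Upsilon^2$ be the sum in the statement. We may assume $\Upsilon\le1$. Let $l_k$ be the density, with respect to $P_k$, of the absolutely continuous part of $Q_k$, and put $a_k=\sqrt{l_k}-1$. Under $P$, given the past, $a_k$ has mean $-H^2(P_k,Q_k)/2$ and second moment at most $H^2(P_k,Q_k)$. Thus $\E\sum a_k^2\le\Upsilon^2$ and $\E|\sum a_k|\le\Upsilon+\Upsilon^2/2$. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$,
\begin{align*}
\TV(P,Q)\le\E\Big(1-\prod_kl_k\Big)_+
&\le P\big(\min_ka_k<-\tfrac12\big)+2\E\Big|\sum_ka_k\Big|+2\E\sum_ka_k^2\\
&\le2\Upsilon+7\Upsilon^2\le9\Upsilon.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ibp}]
We use the change of measure method of \citet{Bismut}, applied to a deterministic shift of the position. Let $\psi_1,\dots,\psi_j$ have Lipschitz derivatives and vanish before some time. Put $\psi^\theta=\sum_i\theta_i\psi_i$. The process $(X+\psi^\theta,V+\dot\psi^\theta)$ solves \eqref{eq:second} with the additional force $\sqrt2\,k^\theta$, where
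\[
\sqrt2\,k^\theta_\tau(x)=\eps\ddot\psi^\theta_\tau+\dot\psi^\theta_\tau+b(x-\psi^\theta_\tau)-b(x).
\]
Neither equation explodes, so Girsanov's theorem gives
\[
\E\,\Phi(X+\psi^\theta,V+\dot\psi^\theta,\zeta)=\E[\Phi\,\mathcal E^\theta],\qquad
\mathcal E^\theta=\exp\Big(\int^tk^\theta\cdot\mathrm dW-\frac12\int^t|k^\theta|^2\dd\tau\Big),
\]
with $k^\theta$ evaluated at $X_\tau$. Every $\theta$-derivative of $\mathcal E^\theta$ is $\mathcal E^\theta$ times a polynomial in the variables
\[
\int\partial^\alpha k^\theta\cdot(\mathrm dW-k^\theta\dd\tau),\qquad \int\partial^\alpha k^\theta\cdot\partial^{\alpha'}k^\theta\dd\tau,\qquad |\alpha|,|\alpha'|\ge1.
\]
Under $\mathcal E^\theta\mathbb P$, the process $W-\int k^\theta$ is a Wiener process and $X-\psi^\theta$ is stationary. So these variables and $\Phi$ have moments that are locally bounded in $\theta$, and we may differentiate under the expectation.

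(i) For bumps, $\eps\le h$ gives $|\partial^\alpha k^\theta|\le Ch^{-1}\langle X_\tau\rangle^{n_0}$ at $\theta=0$, on a time interval of length $h$. Each factor $\partial^\alpha k^\theta$ therefore contributes $O(h^{-1/2})$ in every $L^q$. There are at most $j$ such factors in each term.

(ii) For a single shift we have obtained
\[
\E[\partial_\psi\Phi]=\E\Big[\Phi\,\frac1{\sqrt2}\int^t\{\eps\ddot\psi+\dot\psi-J(X_\tau)\psi\}\cdot\mathrm dW_\tau\Big].
\]
By a cutoff and stationarity, this extends to $\psi=\kappa(\cdot-s)e_i$. We have $\eps\ddot\kappa+\dot\kappa=(2/\eps)e^{\tau/\eps}\mathbf 1_{\tau<0}$ and
\[
V_s=\frac1\eps\int_{-\infty}^se^{(\tau-s)/\eps}\{b(X_\tau)\dd\tau+\sqrt2\dd W_\tau\}.
\]
Since $J$ is symmetric, \eqref{eq:ibp} follows with
\[
A_{s,t}=\frac1\eps\int_{-\infty}^se^{(\tau-s)/\eps}b(X_\tau)\dd\tau+\frac1{\sqrt2}\int_{-\infty}^t\kappa(\tau-s)J(X_\tau)\dd W_\tau.
\]
The first term equals $b(X_s)-\int_{-\infty}^se^{(\tau-s)/\eps}\dot b_\tau\dd\tau$. In the second, substitute $\sqrt2\dd W=\eps\dd V+(V-b)\dd\tau$ and integrate by parts. It becomes
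\[
\frac\eps2\kappa(t-s)\dot b_t+\frac12\int_{-\infty}^t(\kappa-\eps\dot\kappa)(\tau-s)\,\dot b_\tau\dd\tau-\frac12\int_{-\infty}^t\kappa(\tau-s)B_\tau\dd\tau.
\]
Now \eqref{eq:A} follows from $\frac12(\kappa-\eps\dot\kappa)(\tau)=(1-e^{-\tau/\eps})\mathbf 1_{\tau>0}$ and $\int_s^t\dot b_\tau\dd\tau=b(X_t)-b(X_s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
If $t\ge h/2$, the times $t_{-n},\dots,t_0,t$ are at least $h/2$ apart. Each partial derivative of $u$ is then a derivative along a bump that vanishes at all the other times.

If $t<h/2$, the same holds for $\nabla_k$ with $k<0$, and a bump that is constant on $[0,t]$ produces $\nabla_0+\nabla$. We write $\nabla_0=(\nabla_0+\nabla)-\nabla$.

In both cases, $\partial^\alpha u$ is a signed sum of at most $2^j$ components of terms $\partial_{\psi_1}\cdots\partial_{\psi_i}\nabla^{j-i}u$, where $i=j$ if $t\ge h/2$. Lemma~\ref{lem:semi} gives
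\[
|\nabla^{j-i}u|\le Ch^{-(j-i)/2}\langle\Y_t\rangle^C\{S_{h-t}(F^2)\}^{1/2},
\]
and $\E[S_{h-t}(F^2)]=\mu_t(F^2)$. Move the $i$ bump derivatives off $\nabla^{j-i}u$ using the Leibniz rule and Lemma~\ref{lem:ibp}(i). Each derivative absorbed in $\Xi$ costs $h^{-1/2}$. So does each derivative falling on $G$, because $|\psi|\le C$ and $|\partial_\psi p_\tau|=\sqrt\eps\,|\dot\psi_\tau|\le Ch^{-1/2}$. All moments of $X_\tau,p_\tau,\zeta_\tau$ are bounded, so H\"older's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
\emph{Step 1: cancellation of the memory.} It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\mu_t(F)=\E\Big[\partial_tu+\frac r\eps\Delta u+\Big(V_t-\frac{\zeta_t}\eps\Big)\cdot\nabla u\Big].
\]
On $u$ and its derivatives, $D_t=\nabla+\sum_{k\le0}e^{-(t-t_k)/\eps}\nabla_k$. These functionals depend on $X$ and $\zeta$ only through $X+\zeta$, and $\operatorname{Cov}(\zeta_t,\zeta_\tau)=r\kappa(\tau-t)I$ for $\tau\le t$. Gaussian integration by parts therefore gives $\E[\zeta_t\cdot\nabla u]=r\,\E[D_t\cdot\nabla u]$. By \eqref{eq:ibp},
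\begin{equation}\label{eq:cancel}
\frac{\mathrm d}{\mathrm dt}\mu_t(F)=\E[\partial_tu+\Delta u+A_{t,t}\cdot\nabla u]+\Big(1-\frac r\eps\Big)\sum_{k\le0}e^{-(t-t_k)/\eps}\,\E[\nabla_k\cdot\nabla u].
\end{equation}
By Lemma~\ref{lem:smooth} and $\eps\le h$, the last term is $\mathsf R_2((\eps-r)\eps^{-1}e^{-t/\eps})$.

\emph{Step 2: averaging rules.} When a time $s\le t$ is present, we allow $\mathsf R_j$ an extra factor $\ell^C$, where $\ell=1+(t-s)/\eps$. Let $\Phi=G\,\partial^\alpha u$ be as in Lemma~\ref{lem:smooth}, with $|\alpha|\le j$ and with $G$ not involving $p$. Then $D_s\Phi$ is a combination of terms of the same kind and of order at most $j+1$. The sum of its coefficients is at most $C\ell$, because
\begin{equation}\label{eq:ksum}
\sum_{k\le0}\kappa(t_k-s)\le C\ell\,e^{-s_+/\eps}.
\end{equation}
Since $\eps\dot b_\tau=\sqrt\eps J(X_\tau)p_\tau$, formula \eqref{eq:A} expresses $A_{s,t}$ as an integral of tame functions of $(X_\tau,p_\tau)$ against a measure of mass at most $C\ell$. So \eqref{eq:ibp} and Lemma~\ref{lem:smooth} give
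\begin{equation}\label{eq:r1}
\E[\Phi V_s]=\mathsf R_{j+1}(1).
\end{equation}
For tame $\phi$, apply \eqref{eq:r1} inside $\phi(X_t)-\phi(X_s)=\int_s^t\nabla\phi(X_\tau)\cdot V_\tau\dd\tau$. This gives
\begin{equation}\label{eq:r2}
\E[\Phi\,\phi(X_s)]=\E[\Phi\,\phi(X_t)]+\mathsf R_{j+1}(\eps).
\end{equation}
Applying \eqref{eq:r1} to the terms $\dot b_\tau$ in \eqref{eq:A}, and Lemma~\ref{lem:smooth} to the terms $B_\tau$, gives
\begin{equation}\label{eq:r3}
\E[\Phi V_s]=\E[D_s\Phi+\Phi\,b(X_t)]+\mathsf R_{j+1}(\eps).
\end{equation}
Finally, apply \eqref{eq:ibp} to $\eps\Phi V_s^l$. Since $\eps\dot\kappa(0)=1$,
\[
\E[\Phi\,p_s^lp_s^i]=\mathbf 1_{i=l}\,\E\Phi+\eps\E[\{D_s^i\Phi+\Phi\,b^i(X_t)\}V_s^l]+\E[\Phi\,\eps V_s^l\{A^i_{s,t}-b^i(X_t)\}].
\]
The second term is $\mathsf R_{j+2}(\eps)$ by \eqref{eq:r1}. In the third, \eqref{eq:A} shows that the factor multiplying $\Phi$ is an integral of tame functions of $(p_s,X_\tau,p_\tau)$ against a measure of mass at most $C\eps\ell$. Hence
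\begin{equation}\label{eq:r4}
\E[\Phi\,p_sp_s^\top]=\E[\Phi]\,I+\mathsf R_{j+2}(\eps).
\end{equation}

\emph{Step 3: expansion of $A_{t,t}$.} Write $Lb=\Delta b+Jb$. Apply \eqref{eq:r3} with $\Phi=J_{il}(X_s)\partial_iu$, then use \eqref{eq:ksum} and \eqref{eq:r2}. Similarly, apply \eqref{eq:r4} and \eqref{eq:r2} to $B_s$. With the coefficients on the right evaluated at $X_t$, we obtain
\begin{align*}
\E[\dot b_s\cdot\nabla u]&=\E[Lb\cdot\nabla u+\kappa(t-s)J:\nabla^2u]+\mathsf R_2(e^{-s_+/\eps})+\mathsf R_3(\eps),\\
\E[B_s\cdot\nabla u]&=\E[Lb\cdot\nabla u]+\mathsf R_3(\eps).
\end{align*}
Insert these into \eqref{eq:A} for $A_{t,t}$. Against the measure $e^{-(t-s)/\eps}\dd s$ on $(-\infty,t]$, the functions $1$ and $\kappa(t-s)$ have integrals $\eps$ and $3\eps/2$. The functions $\ell^C$ and $\ell^Ce^{-s_+/\eps}$ have integrals at most $C\eps$ and $C\eps e^{-t/(2\eps)}$. Therefore
\begin{equation}\label{eq:Aexp}
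\E[A_{t,t}\cdot\nabla u]=\E[(b-\eps Lb)(X_t)\cdot\nabla u-\eps J(X_t):\nabla^2u]+\mathsf R_2(\eps e^{-t/(2\eps)})+\mathsf R_3(\eps^2).
\end{equation}

\emph{Step 4: from $X_t$ to $\Y_t$.} Let $\Phi=\partial^\alpha u$ with $|\alpha|=j$, let $\phi$ be tame and let $0\le\theta\le1$. Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm d\theta}\E[\Phi\,\phi(X_t+\theta\zeta_t)]=r\,\E[D_t\Phi\cdot\nabla\phi(X_t+\theta\zeta_t)+\theta\,\Phi\,\Delta\phi(X_t+\theta\zeta_t)].
\]
The right-hand side is $\mathsf R_{j+1}(\eps)$. So the argument of $\phi$ can be moved along the segment from $X_t$ to $\Y_t$ at that cost. We use this for the terms of order $\eps$ in \eqref{eq:Aexp}. For the leading term, we use it on the right-hand side of the last display and integrate over $\theta$. This gives
\[
\E[b(X_t)\cdot\nabla u]=\E[(b-\tfrac r2\Delta b)(\Y_t)\cdot\nabla u-rJ(\Y_t):\nabla^2u]+\mathsf R_2(\eps e^{-t/\eps})+\mathsf R_3(\eps^2).
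\]
Replacing $r$ by $\eps$ here costs $\mathsf R_2(\eps-r)$. Up to the stated errors, $\E[\Delta u+A_{t,t}\cdot\nabla u]$ now equals
\[
\E[Lu-2\eps J:\nabla^2u-\eps(\tfrac32\Delta b+Jb)\cdot\nabla u],
\]
with coefficients evaluated at $\Y_t$. By \eqref{eq:Lexp}, this is $\E[L_\eps u]+\mathsf R_2(\eps^2)$. Substituting into \eqref{eq:cancel} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
We use a high-friction expansion with an initial layer, in the spirit of \citet{Titulaer}. The generator of $(X,p)$ is $\mathcal L=\eps^{-1}\mathcal L_0+\eps^{-1/2}\mathcal L_1$, where
\[
\mathcal L_0=\Delta_p-p\cdot\nabla_p,\qquad \mathcal L_1=p\cdot\nabla_x+b\cdot\nabla_p.
\]
We work with polynomials in $p$ whose coefficients are tame in $x$. Let $\Pi$ be the standard Gaussian average over $p$, and put $a^\perp=a-\Pi a$. The operator $\mathcal L_0$ acts as $-j$ on the Hermite tensor $\mathrm{He}_j(p)$.

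We construct $\widehat G(t)=\sum_{j=0}^7\eps^{j/2}\{a_j(t)+c_j(t/\eps)\}$ from the equations
\[
\mathcal L_0a_j=\partial_ta_{j-2}-\mathcal L_1a_{j-1},\qquad
\partial_\tau c_j=\mathcal L_0c_j+\mathcal L_1c_{j-1},\qquad
a_j(0)+c_j(0)=g\mathbf 1_{j=0},
\]
where terms with negative index vanish. Suppose that the terms of index below $j$ are known.
\begin{itemize}
\item The centered part of the first equation determines $a_j^\perp$.
\item The second equation, with $c_j^\perp(0)=-a_j^\perp(0)$ and $\Pi c_j(\tau)=-\int_\tau^\infty\Pi\mathcal L_1c_{j-1}$, determines $c_j$. By induction, $c_j$ is $O((1+\tau)^Ce^{-\tau})$ times a tame function.
\item Let $v_j=\Pi a_j$. The centered part of the first equation for index $j+1$ gives $a_{j+1}^\perp=p\cdot\nabla v_j$ plus known terms. The average of the first equation for index $j+2$ then reads $\partial_tv_j=Lv_j$ plus known tame terms. With $v_j(0)=g\mathbf 1_{j=0}-\Pi c_j(0)$, it has a tame solution on $[0,1]$ by Lemma~\ref{lem:semi}.
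\end{itemize}
The terms $a_j$ and $c_j$ have the parity of $j$ in $p$. Using $\nabla Lv_0=L\nabla v_0-\nabla^2U\nabla v_0$, we find
\begin{gather*}
a_0=v_0=e^{tL}g,\qquad c_0=0,\qquad a_1=p\cdot\nabla v_0,\qquad c_1=-e^{-\tau}p\cdot\nabla g,\\
a_2=v_2+\tfrac12\mathrm{He}_2:\nabla^2v_0,\qquad
a_3=p\cdot(\nabla v_2+\nabla^2U\nabla v_0)+\tfrac16\mathrm{He}_3:\nabla^3v_0.
\end{gather*}

By construction, $\widehat G(0)=g$ and $(\partial_t-\mathcal L)\widehat G$ is $\eps^3$ times a tame function. Let $G(x,p)=\E[g(X_h)\mid X_0=x,p_0=p]$. It\^o's formula along the stationary process gives $\|G-\widehat G(h)\|_{L^2(\nu)}\le C\eps^3$.

Write $\widehat G(h)=v+\sqrt\eps\,G_1+\eps G_2$, where $v=\Pi\widehat G(h)$, the function $G_1$ is odd in $p$, and $G_2$ is even and centered. Then $v=v_0+\eps v_2+O(\eps^2+\eps\sqrt\vartheta)$. Also $\vartheta(\nabla g-\nabla v)=O(\vartheta h)=O(\eps\sqrt\vartheta)$. Hence, up to tame factors in the remainders,
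\begin{align*}
G_1&=p\cdot\{(1-\vartheta)\nabla v+\eps\nabla^2U\nabla v\}+\tfrac\eps6\mathrm{He}_3:\nabla^3v+O(\eps^2+\eps\sqrt\vartheta),\\
G_2&=\tfrac12\mathrm{He}_2:\nabla^2v+O(\eps+\sqrt\vartheta).
\end{align*}
By time reversal, $\E[g(X_{-h})\mid X_0,p_0]=G(X_0,-p_0)$. The past and the future are independent given $(X_0,p_0)$, and $p_0$ is independent of $X_0$. So the two $L^1$ bounds hold with $\Gamma=-\eps\,\Pi(G_1^2)+\eps^2\,\Pi(G_2^2)$. Orthogonality of the Hermite tensors gives the expansion of $\Gamma$.
\end{proof}

The last two proofs use three elementary facts.

\emph{Averages.} Let $\mathcal G_k$ be generated by the hidden process up to time $t_k$ and by $\xi_j$, $j<k$. Let $F_k=F(Y_k,\dots,Y_{k+3})$, and let $\overline F$ be the average of the $F_k$ over the sample. The variables $F_k-\E[F_k\mid\mathcal G_k]$ are orthogonal at lags of at least $4$. Their average therefore has $L^2$ norm at most
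\begin{equation}\label{eq:mart}
CN^{-1/2}\max_k\|F_k\|_2.
\end{equation}
Under $P_{\eps,r}$, combining this with \eqref{eq:mix} gives, for any constant $a$,
\begin{equation}\label{eq:var}
\|\overline F-\E F_0\|_2\le C\frac{\|F_0\|_2}{\sqrt N}+C\frac{\|\E[F_0\mid X_0,p_0]-a\|_2}{\sqrt{Nh}}.
\end{equation}

\emph{Suprema.} Let $\Lambda\phi$ be a random linear combination of values of $\phi:\R^q\to\mathbb C$ and of its derivatives up to order $l$, possibly centered. Then
\begin{equation}\label{eq:sup}
\E\sup_{\|\phi\|_{C_b^{l+q+1}}\le1}|\Lambda\phi|\le C\sup_{\omega\in\R^q}\langle\omega\rangle^{-l}\,\E\big|\Lambda(\langle z\rangle^{q+1}e^{i\omega\cdot z})\big|.
\end{equation}
This follows from Fourier inversion of $\langle z\rangle^{-q-1}\phi(z)$, whose transform is $O(\langle\omega\rangle^{-l-q-1})$.

\emph{Deconvolution.} For $r,\rho\in[0,\bar r]$ and a standard Gaussian vector $\xi$, Taylor's formula for the heat semigroup gives, uniformly in $z$,
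\begin{equation}\label{eq:deconv}
\E(\Hh_{-\rho}f)(z+\sqrt r\,\xi)=\Hh_{r-\rho}f(z)+O(\bar r^K\|f\|_{C_b^{4K}}).
\end{equation}
Recall that $\bar r^K\le h/\sqrt N$.

\begin{proof}[Proof of Proposition \ref{prop:null}]
By \eqref{eq:null}, the increments of $Z$ and of $\tilde b(Z)$ over a time $O(h)$ are $O(\sqrt h)$ in every $L^q$. Since $\rho\le h$, so are the $\delta_k$. The errors in $\delta_k$ and $\delta_{k+2}$ are independent, so
\[
\E[\delta_k\cdot\delta_{k+2}\mid\mathcal G_{k-1}]=\E\Big[(Z_{t_k}-Z_{t_{k-1}})\cdot\int_{t_{k+1}}^{t_{k+2}}\tilde b(Z_\tau)\dd\tau\ \Big|\ \mathcal G_{k-1}\Big].
\]
Replacing $\tilde b(Z_\tau)$ by $\tilde b(Z_{t_{k-1}})$ costs $O(h^2)$ in $L^1$, and the remaining term is also $O(h^2)$. With \eqref{eq:mart}, this proves the first bound.

For the second, take $\beta=(S_hg_\iota-g_\iota)/h$ on the support of $w_\iota$. By the Markov property, $f(Z_{t_{k-1}},Z_{t_k},Z_{t_{k+1}})$ has mean zero given $\mathcal G_{k-1}$, for every $\beta'$. By \eqref{eq:deconv} with $r=\rho$, the summands of $\Psi_N$ have conditional mean $O(h/\sqrt N)$. Their $L^2$ norm is $O(h)$, since $\rho\le h$. So \eqref{eq:mart} gives
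\[
\E|\Psi_N|\le C(1+\|\beta'\|)\,h/\sqrt N,
\]
where $\|\beta'\|$ is the $C^{4K}$ norm on the support of $w_\iota$. The statistic is affine in $\beta'$. Applying \eqref{eq:sup} to its linear part, with $q=d$ and $l=4K$, bounds the supremum over $\beta'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alt}]
Variation of constants gives, in every $L^q$,
\[
X_t-X_0=\sqrt\eps(1-e^{-t/\eps})p_0+\sqrt2\int_0^t(1-e^{-(t-\tau)/\eps})\dd W_\tau+O(t).
\]
The main term is an integrated stationary OU process. Its increments over steps $1$ and $1+j$ have covariance $\eps'\vartheta^{j-1}I$. Given $p_0$, its $j$-th increment has mean $\sqrt\eps(1-\vartheta)\vartheta^{j-1}p_0$. Hence $\|\delta_k\|_q\le C\sqrt h$ and, in $L^2$, for $j=1,2$,
\begin{equation}\label{eq:incr}
\E[\delta_1\delta_{1+j}^\top\mid X_0,p_0]=(\eps'\vartheta^{j-1}-r\mathbf 1_{j=1})I+\eps'\vartheta^j(p_0p_0^\top-I)+O(h^{3/2}).
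\end{equation}

(i) By \eqref{eq:var} and \eqref{eq:incr},
\[
\|\widehat C_N-\E\widehat C_N\|_2\le Ch/\sqrt N+C\eps'\vartheta^2/\sqrt{Nh}.
\]
For the mean, \eqref{eq:ibp} and \eqref{eq:A} give $\E[b(X_\tau)\cdot V_0]=O(1)$ for $0\le\tau\le3$. Variation of constants then gives $\E[V_t\cdot V_0]=(d/\eps)e^{-t/\eps}+O(1)$ for $0\le t\le3$. Integrating over the two steps yields $\E\widehat C_N=d\eps'\vartheta+O(h^2)$.

(ii) \emph{The mean.} Put $s=r-\rho$, so that $|s|\le\bar r\to0$. Put $m=g+h\beta$ and $m'=g+h\beta'$. In \eqref{eq:deconv}, the operator $\Hh_s$ on $\R^{3d}$ can be replaced by the product of three copies of $\Hh_s$ on $\R^d$, at the cost $O(\bar r^K)$. Let $v$ and $\Gamma$ be given by Lemma~\ref{lem:cov} for the function $\Hh_sg$. Since $\Hh_s$ is symmetric,
\[
\E\Psi_N=\int w\left\{\Hh_s(\pi v^2+\pi\Gamma)-(m+m')\Hh_s(\pi v)+mm'\,\Hh_s\pi\right\}\dd x+O(\eps^3+h/\sqrt N).
\]
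Let $\pi_s=\Hh_s\pi$, which is positive near the support of $w$ for large $N$, and let $m_s=\Hh_s(\pi v)/\pi_s$. There, $m_s-v=O(|s|)$ and $v-g=O(h)$, with all derivatives. Since $|s|\le h$, we can choose $\beta'_\rho\in\mathcal B(R)$, for $R$ large, such that $m'=m_s$ on the support of $w$. With this choice $m$ cancels, and
\begin{equation}\label{eq:mean}
\E\Psi_N=\int w\{\Hh_s(\pi\Gamma)+\mathcal V_s\}\dd x+O(\eps^3+h/\sqrt N),\qquad \mathcal V_s=\Hh_s(\pi v^2)-\pi_sm_s^2.
\end{equation}

We need $\mathcal V_s$ up to order $s^2$. As $K>3$, we may compute with the formal power series $e^{s\Delta/2}$ in place of $\Hh_s$. Let $\Box=\partial_s-\frac12\Delta$ and $\mathcal A=\frac12\Delta+\nabla\log\pi_s\cdot\nabla$. Then $\Box(\pi_s\phi)=\pi_s(\partial_s-\mathcal A)\phi$ for every $\phi$, and so $\partial_sm_s=\mathcal Am_s$. It follows that $\mathcal V_0=0$ and
\[
\Box\mathcal V_s=\pi_s|\nabla m_s|^2,\qquad
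\Box^2\mathcal V_s=\pi_s\left\{-|\nabla^2m_s|^2+2\nabla^2\log\pi_s(\nabla m_s,\nabla m_s)\right\}.
\]
Evaluating at $s=0$, where $m_0=v$ and $\nabla^2\log\pi=-\nabla^2U$, gives
\[
\mathcal V_s=s\,\Hh_s(\pi|\nabla v|^2)-s^2\pi\left\{\tfrac12|\nabla^2v|^2+\nabla^2U(\nabla v,\nabla v)\right\}+O(|s|^3).
\]
By Lemma~\ref{lem:cov}, and since $x_\rho=s-\eps'$, the integral in \eqref{eq:mean} equals
\[
x_\rho\int w\,\Hh_s(\pi|\nabla v|^2)\dd x+\int w\Big\{\frac{\eps^2-s^2}2|\nabla^2v|^2-(2\eps^2+s^2)\nabla^2U(\nabla v,\nabla v)\Big\}\dd\pi+o(\eps^2+s^2).
\]
Since $\vartheta\to0$, we have $s^2=\eps^2+o(|x_\rho|+\eps^2)$. Also $v\to v_\infty$ locally in $C^1$, uniformly in $\rho$. Therefore
\[
\E\Psi_N=I_1x_\rho-I_2\eps^2+o(|x_\rho|+\eps^2)+O(h/\sqrt N).
\]

\emph{The fluctuations.} Let $f_0$ be the function \eqref{eq:f} with $\beta=\beta'=0$. On the diagonal $y_-=y=y_+$ we have $\frac12\Delta f_0=w|\nabla g|^2$. Taylor's formula in $y_\pm-y$ and $\rho\le h$ give
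\[
\Hh_{-\rho}f=\left\{f_0-(r-\eps')(w|\nabla g|^2)(y)\right\}+x_\rho\,(w|\nabla g|^2)(y)+h\sum_jl_j\phi_j.
\]
Here $l_j$ runs over the coordinates of $y_\pm-y$ and the constant $h$. The functions $\phi_j$ are bounded in $C_b^{3d+1}(\R^{3d})$, uniformly in $\rho,\beta,\beta'$. We bound the centered averages of the three parts.

The first part does not depend on $\rho,\beta,\beta'$ and has $L^2$ norm $O(h)$. In $L^2$,
\[
f_0(Y_0,Y_1,Y_2)=-w(X_0)\,\{\nabla g(X_0)\cdot\delta_1\}\{\nabla g(X_0)\cdot\delta_2\}+O(h^{3/2}).
\]
By \eqref{eq:incr}, the conditional mean of the first part given $(X_0,p_0)$ is thus $O(h^{3/2}+\eps\vartheta)$ in $L^2$. By \eqref{eq:var} and the assumption on $\eps\vartheta$, its centered average is $O_P(h/\sqrt N)$.

By \eqref{eq:var}, the centered average of the second part is $x_\rho\,O_P((Nh)^{-1/2})$.

For the third part, $h\,l_j\langle z\rangle^{3d+1}e^{i\omega\cdot z}$, evaluated at $z=(Y_0,Y_1,Y_2)$, has $L^2$ norm $O(h^{3/2})$ uniformly in $\omega$. By \eqref{eq:var}, and \eqref{eq:sup} with $q=3d$ and $l=0$, the centered average is $O_P(h/\sqrt N)$ uniformly over the $\phi_j$. This finishes the proof.
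\end{proof}

\subsection{Proofs from Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Adding the same independent noise to two samples cannot increase their distance. So it suffices to treat $r\le\eps$, where $\rho=0$.

Let $\widetilde P$ be the law of $(\Y_{t_k})_{k=0}^N$. If $r=0$, it equals $P_{\eps,r}$. If $r>0$, the sequence $(\zeta_{t_k})$ is a Gaussian autoregression with coefficient $\vartheta\le e^{-1}$. Its Kullback--Leibler divergence from white noise of variance $r$ is $-\frac{Nd}2\log(1-\vartheta^2)$. By Pinsker's inequality,
\begin{equation}\label{eq:white}
\TV(P_{\eps,r},\widetilde P)\le C\sqrt N\,\vartheta.
\end{equation}

Take $S_t=e^{tL_\eps}$, so that $(\partial_t+L_\eps)u=0$. Integrating the bound in Proposition~\ref{prop:step} over $[0,h]$ and using Lemma~\ref{lem:hell}(i), we obtain
\[
H(\mu_0,\mu_h)\le C\,\frac{\eps-r+\eps^2}h,
\]
uniformly in $n$. The measures $\mu_0$ and $\mu_h$ have the same marginal in $(y_{-n},\dots,y_0)$. The conditional law of the last variable is the transition of $L_\eps$ under $\mu_0$, and the true conditional law of $\Y_h$ under $\mu_h$. By stationarity, $H^2(\mu_0,\mu_h)$ is therefore the term $k=n+1$ in Lemma~\ref{lem:hell}(ii) for the pair $(\widetilde P,Q^\eps_0)$.

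It remains to compare the initial laws. In $L^1(\mathrm dx)$, the density of $\Y_0$ is $\pi+\frac r2\Delta\pi+O(\eps^2)$. Since $\Delta\pi=(|\nabla U|^2-\Delta U)\pi$, the invariant density of $L_\eps$ is $\pi+\frac\eps2\Delta\pi+O(\eps^2)$. Their distance is $O(\eps-r+\eps^2)$. Lemma~\ref{lem:hell}(ii) and \eqref{eq:white} now give \eqref{eq:main1}.

For \eqref{eq:main2}, take $S_t=e^{tL}$. By \eqref{eq:Lexp} and Lemma~\ref{lem:smooth}, $\E[(\partial_t+L_\eps)u]=\E[(L_\eps-L)u]=\mathsf R_2(\eps)$. This adds $C\eps$ to the bound on $H(\mu_0,\mu_h)$. The initial laws differ by $O(\eps)$, and $\eps^2/h\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:detect}]
By Proposition~\ref{prop:null} and Markov's inequality, the rejection probability under any $Q\in\mathcal Q$ is at most $\alpha/2+\alpha\sum_{\iota\ge1}2^{-\iota-1}=\alpha$.

If $\lambda<2$, then $\sqrt N\vartheta\to0$. Part (iii) follows from \eqref{eq:main1}, because $Q^\eps_\rho\in\mathcal Q$.

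For (i) and (ii), it suffices to show that every subsequence has a further subsequence along which the power tends to one. We may thus assume that $h\to h_\infty\in[0,1]$ and that
\[
\Lambda_N=\frac{\eps\vartheta}{h/\sqrt N+h^2}
\]
either tends to infinity or is bounded. In the first case, $\widehat C_N$ rejects by Proposition~\ref{prop:alt}(i). So let $\Lambda_N$ be bounded. Then $\vartheta\to0$, since otherwise $h\asymp\eps\to0$ along a subsequence, which would force $\Lambda_N\to\infty$. Hence Proposition~\ref{prop:alt}(ii) applies.

\emph{Choice of test functions.} For every $x$, the map $g\mapsto\nabla e^{h_\infty L}g(x)$ sends $C_c^\infty$ onto $\R^d$. This is clear if $h_\infty=0$, so let $h_\infty>0$. The operator $L$ is self-adjoint on $L^2(\pi)$. By the spectral theorem and interior elliptic regularity, $\nabla e^{tL}g(x)$ is continuous in $g\in L^2(\pi)$ and analytic in $t>0$. Suppose that a vector $a$ is orthogonal to the range. By density and the semigroup property, $a\cdot\nabla e^{tL}g(x)=0$ for all $g\in C_c^\infty$ and $t\ge h_\infty$. By analyticity this holds for all $t>0$. Letting $t\to0$ gives $a=0$.

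By (A3), there are points $x_1,x_2$ and a unit vector $e$ with $\nabla^2U(x_1)(e,e)\ne\nabla^2U(x_2)(e,e)$. For $i=1,2$, choose $g^{(i)}$ with $\nabla e^{h_\infty L}g^{(i)}(x_i)=e$, and choose $w^{(i)}\ge0$ concentrated near $x_i$. Then $I_1>0$ for both pairs, and the two ratios $I_2/I_1$ differ. These conditions are open, so we can take both pairs from the countable dense set of Section~\ref{sec:test}.

The two linear forms $(x,y)\mapsto I_1x-I_2y$ are linearly independent. By Proposition~\ref{prop:alt}(ii), there are therefore fixed indices $\iota_1,\iota_2$ such that, with probability tending to one and for all $\rho\in[0,\bar r]$,
\[
\max_{i=1,2}T_{\iota_i}(\rho)\ge c\,(|r-\rho-\eps'|+\eps^2)-O_P(h/\sqrt N).
\]
Since $\rho\ge0$ and $\eps-\eps'\le2\eps\vartheta$, the power tends to one provided that
\begin{equation}\label{eq:suff}
\frac{\sqrt N}h\left\{(\eps-r-2\eps\vartheta)_++\eps^2\right\}\to\infty.
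\end{equation}

In case (ii), $\eps\vartheta=o(h/\sqrt N)$, so \eqref{eq:suff} follows from $\mathcal I_N\to\infty$.

In case (i), for large $N$ we have $\eps\ge h/\log N$ and $\vartheta\ge N^{-1/2+c}$. Boundedness of $\Lambda_N$ then gives $N^c/\log N\le C(1+\sqrt Nh)$. Hence $\sqrt N\eps^2/h\ge\sqrt Nh/\log^2N\to\infty$, and \eqref{eq:suff} holds again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\vartheta=N^{-c_*+o(1)}$, $\eps/h\asymp1/\log N$ and $h=o(N^{-1/2})$.

If $c_*<1/2$, Proposition~\ref{prop:alt}(i) gives $\widehat C_N/h=d(\eps/h)\vartheta(1+o_P(1))$. Thus $\widehat\eta h=\eta h+O_P(\log\log N)$, which proves (i).

If $c_*>1/2$, then \eqref{eq:main2} gives $\TV(P_{\eps_1,\eps_1},Q_0^0)\le C\sqrt N(h+\vartheta)\to0$, uniformly over $\eps_1\le\eps$. The triangle inequality proves (ii).
\end{proof}

\end{document}
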